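# The exact order of the tail of the supremum of a class of sums of small i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** *Let $\mathcal F$ be an $L_1$-dense class of functions bounded by 1, with parameter $D$ and exponent $L$, and let $\xi_1,\dots,\xi_n$ be i.i.d. with $E|f(\xi_1)|\le\rho$ for all $f\in\mathcal F$. We estimate the probability that $\sup_{f\in\mathcal F}|\sum_{i=1}^n f(\xi_i)|\ge u$, and we construct classes for which the estimate is attained up to a factor $C^L$. The two bounds match for all $n$, $\rho$ and $u$ covered by Major's inequality $D\rho^{u/50}$, once $D$ is at least exponential in $L$. In particular, the largest possible probability is of order $\rho^{\lceil u\rceil-L}$ as $\rho\to0$, for every real $L\ge1$ and every level $\lfloor L\rfloor<u\le n$. This also answers a question of Major.*

## 1. Introduction.

This paper deals with the supremum of sums of bounded i.i.d. random variables with very small expectations. Major studied this problem in [8] and used the result in [9] to treat general bounded summands. Our aim is to find the largest tail probability that his conditions allow. We begin with the condition on the class of functions.

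**Definition of $L_1$-dense classes of functions.** *A class $\mathcal F$ of real measurable functions on $(X,\mathcal X)$ is $L_1$-dense with parameter $D$ and exponent $L$ if the following holds. For every probability measure $\nu$ and every $0<\varepsilon\le1$ one can select at most $D\varepsilon^{-L}$ members of $\mathcal F$ so that each $f\in\mathcal F$ satisfies $\int|f-g|\,d\nu<\varepsilon$ with a selected function $g$.*

We work under the following assumption.

**(A)** *$\mathcal F$ is a finite or countable $L_1$-dense class with parameter $D\ge1$ and exponent $L\ge1$. The variables $\xi_1,\dots,\xi_n$ are independent with distribution $\mu$. Every $f\in\mathcal F$ satisfies $|f|\le1$ and $\int|f|\,d\mu\le\rho$, where $0<\rho\le1$.*

Put $S_n(f)=\sum_{i=1}^nf(\xi_i)$. The main theorem of [8], with the constants of its arXiv version, states that
$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge u\Big)\le D\rho^{u/50}\qquad\text{if }\rho\le n^{-200}\text{ and }u>41L. \tag{1.1}
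$$

Only levels $0<u\le n$ are of interest. Write $u=m+\delta$ with an integer $m$ and $0<\delta\le1$, and put
$$
k=m+1=\lceil u\rceil,\qquad
Q=\min\left\{\binom nm\rho^m,\ \frac1\delta\binom nk\rho^k\right\},\qquad
\Lambda=\min\left\{L,\ \log\frac{ek}\rho\right\}.
$$

**Theorem 1.** *If (A) holds and $\lfloor L\rfloor<u\le n$, then*
$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge u\Big)\le D\left(\frac{Ck\Lambda}{L\rho}\right)^LQ \tag{1.2}
$$
*with a universal constant $C$. The value $C=10^5$ is admissible.*

Let $P^*=P^*(n,\rho,u,D,L)$ be the supremum of the left-hand side of (1.2) over all spaces, classes and distributions satisfying (A).

**Theorem 2.** *There is a constant $c>0$, universal for $L=1$ and $L\ge2$, and depending only on $L$ for $1<L<2$, such that the following statements hold for all $D\ge c^{-L}$.*

*(a) If $\rho\le n^{-8}$ and $2\lceil L\rceil<u\le n$, then*
$$
P^*\ge\frac12\min\left\{1,\ D\left(\frac{ck\Lambda}{L\rho}\right)^LQ\right\}. \tag{1.3}
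$$

*(b) If $\lfloor L\rfloor<u\le n$ and $\rho\le1/k$, then $P^*\ge\frac12\min\{1,Dc^k\rho^{k-L}\}$.*

*(c) If $u\le\min(n,\lfloor L\rfloor)$, then $P^*=1$.*

The range of part (a) contains that of (1.1). In this range (1.2) and (1.3) give the dependence of $P^*$ on all five parameters, apart from the value of the constant. For the lower levels, parts (b) and (c) give the exact threshold and the exact power of $\rho$. There is no non-trivial bound for $u\le\lfloor L\rfloor$, while for fixed $n$, $L$, $D\ge c^{-L}$ and $\lfloor L\rfloor<u\le n$
$$
P^*\asymp\rho^{\lceil u\rceil-L}\qquad\text{as }\rho\to0. \tag{1.4}
$$
So the exponent is a step function of $u$, although the functions may take any values in $[-1,1]$.

Let us compare (1.2) with (1.1). The minimum defining $Q$ is at most the geometric mean of its two terms with weights $1-\delta$ and $\delta$. Hence $Q\le\delta^{-\delta}(n\rho)^u\le2(n\rho)^u$, and
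$$
P^*\le2D(Cn)^Ln^u\rho^{u-L}.
$$
Under the conditions of (1.1) we have $n\ge42$ and $2(Cn)^L\le n^{5L}$, which gives $P^*\le D\rho^{0.97u}$. In general $2C\le n^{18}$, and we get
$$
P^*\le D\rho^{\alpha u},\quad \alpha=1-\frac1{C_1}-\frac{20}{C_2},\qquad\text{if }u\ge C_1L,\ \ \rho\le n^{-C_2},
$$
for all $C_1>1$ and $C_2>0$. Major asked in [8] whether $C_1$, or $\alpha$, can be brought arbitrarily close to 1 by adjusting the other constants. Both are possible. By (1.4), no $\alpha>1-1/C_1$ is.

The following example indicates where the factors in (1.2) come from. Let $L$ be an integer and $n=u=k$. In a large finite space fix a set $B$ of measure close to $\rho$, and take the indicators of the sets $B\cup H$ with $|H|\le L$. The supremum reaches $k$ as soon as $k-L$ sample points fall in $B$. For small $\rho$ this has probability about $\binom kL\rho^{k-L}$, which explains the factor $(k/(L\rho))^L$.

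The factor $1/\delta$ appears because the last sample point only has to find a function value $\delta$, and such a value can be placed on a larger set. The factor $\Lambda^L$ is less expected. On a space of about $Le^b$ points, $1\le b\le L$, the sets $H$ may have $L+L(\log b)/b$ elements and still form a class with exponent $L$ and parameter $C^L$. The extra elements multiply the probability by about $b^L$. The main work in the lower bound is to retain these gains when $n$ is much larger than $u$ and when $L$ is not an integer.

Let us turn to earlier work. The estimate of [9] allows larger expectations than (1.1), but its exponent contains an unspecified constant, and its sharpness is discussed only for bounded $D$ and $L$. Talagrand [13] obtained bounds with the exact exponent and a polynomial prefactor for deviations of Gaussian type. Bousquet's inequality [2] and the recent relative deviation inequality of Portier [10] do not give a result like (1.4). For the indicators of single points their bounds stay away from zero when $n$ and $u$ are fixed and $\rho\to0$.

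The closest methods are those of [4], [6] and [7]. They refine the symmetrization of Vapnik and Červonenkis [14] for families of sets by taking an auxiliary sample larger than the original one, and we use this idea too. Bounds of the form $\binom np\rho^p$ for a single sum of $[0,1]$-valued variables appear in [12]. I know of no earlier result that gives (1.4) for real-valued classes, or a lower bound like (1.3).

Theorem 1 will be deduced with the help of a result about randomly rounded function values. For $b\in[0,1]^n$ let $\Pi_p(b)$ be the probability of at least $p$ successes in independent trials with success probabilities $b_1,\dots,b_n$. For $a\in[0,1]^n$ put
$$
\Pi_{p,r}(a)=\min\Big\{\Pi_p(b)\colon\ b\in[0,1]^n,\ \sum_i|a_i-b_i|\le r\Big\}.
$$

**Theorem 1A.** *Assume (A), and let all $f\in\mathcal F$ be non-negative. Let $1\le p\le n$ be an integer, $\gamma>0$, $0<\varepsilon\le1$ and $r\ge(n+2p/\rho)\varepsilon$. Then*
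$$
P\big(\Pi_{p,r}(f(\xi_1),\dots,f(\xi_n))\ge\gamma\text{ for some }f\in\mathcal F\big)\le\frac{2e^r}\gamma\,D\varepsilon^{-L}\binom np\rho^p .
$$

For instance, take $n=p$, $r=\gamma=\frac12$ and $\varepsilon=\rho/(6p)$. We find that some $f\in\mathcal F$ equals 1 at all of $\xi_1,\dots,\xi_p$ with probability at most $7D(6p)^L\rho^{p-L}$. The corresponding bound in Theorem 1A of [8] is $2D\rho^{p/4}$.

Sections 2, 3 and 4 contain the proofs of Theorems 1A, 1 and 2, respectively.

## 2. The proof of Theorem 1A.

Jogdeo and Samuels [5] proved that if a finite sum of independent Bernoulli variables has an integer mean, then this mean is a median. By decreasing the success probabilities we get, for every such sum $K$ and every integer $p\ge0$,
$$
EK\ge p\quad\Longrightarrow\quad P(K\ge p)\ge\tfrac12. \tag{2.1}
$$
Throughout the paper $0/0$ is read as 0.

The first lemma is a form of the symmetrization argument. In the proofs of the upper bounds the $L_1$-dense property is used only here.

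**Lemma 2.1.** *Let $\mathcal F$ be as in Theorem 1A, and let $0<\varepsilon\le1$. Let $\Gamma$ be a group of permutations of $\{1,\dots,M\}$, and let $w_1,\dots,w_M\ge0$ be weights with sum 1 which are constant on its orbits. Let $\Psi\colon[0,1]^M\to[0,\infty)$ satisfy $|\Gamma|^{-1}\sum_{\pi\in\Gamma}\Psi(\pi b)\le1$ for all $b$.*

*Let $W\ge0$ be a measurable function on $X^M$. Suppose that whenever $W(x)>0$ there is an $f\in\mathcal F$ such that*
$$
\Psi(g(x_1),\dots,g(x_M))\ge W(x)\quad\text{for all }g\in\mathcal F\text{ with }\sum_iw_i|f(x_i)-g(x_i)|<\varepsilon .
$$
*Then $\int W\,d\mu^M\le D\varepsilon^{-L}$.*

*Proof of Lemma 2.1.* Fix $x$. The measure $\nu$ which puts mass $w_i$ at $x_i$ does not change if $x$ is replaced by $\pi x$ with $\pi\in\Gamma$. Let $\mathcal G\subset\mathcal F$ be an $\varepsilon$-dense set for $\nu$ with at most $D\varepsilon^{-L}$ elements. For every $\pi\in\Gamma$,
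$$
W(\pi x)\le\sum_{g\in\mathcal G}\Psi\big(\pi(g(x_1),\dots,g(x_M))\big).
$$
Hence the average of $W(\pi x)$ over $\Gamma$ is at most $D\varepsilon^{-L}$. Now integrate in $x$ and use the permutation invariance of $\mu^M$. $\square$

We need a function $\Psi$ which is large when the original sample gives large values and the auxiliary sample is typical. For a finite sequence $z$ of numbers in $[0,1]$, and for $1\le p\le n\le M$, put
$$
\Theta_p(z)=p\int_0^{1/2}t^{p-1}\prod_i(1-tz_i)\,dt,\qquad
\Psi_{p,n,M}(b)=\frac{\binom Mp}{\binom np}\,\Pi_p(b_1,\dots,b_n)\,\Theta_p(b_{n+1},\dots,b_M).
$$

**Lemma 2.2.** *(a) The average of $\Psi_{p,n,M}(\pi b)$ over all permutations $\pi$ is at most 1.*

*(b) $\Theta_p(z')\ge\exp\{-\sum_i|z_i-z_i'|\}\,\Theta_p(z)$.*

*(c) Let $\xi_{n+1},\dots,\xi_M$ be independent with distribution $\mu$. If $0\le h\le1$, $\int h\,d\mu\le\rho\le1$ and $M-n+p\ge2p/\rho$, then*
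$$
\binom MpE\,\Theta_p(h(\xi_{n+1}),\dots,h(\xi_M))\ge\tfrac12\rho^{-p}.
$$

*Proof of Lemma 2.2.* (a) Mark each index $i$ independently with probability $b_i$. Let $K$ be the number of marks among the first $n$ indices, and let $J$ be the number of the other marks. We have
$$
\prod_{i>n}(1-tb_i)=E(1-t)^J,\qquad p\int_0^1t^{p-1}(1-t)^J\,dt=\binom{p+J}p^{-1}.
$$
For $K\ge p$ the ratio $\binom Kp\big/\binom{K+J}p=\prod_{i=0}^{p-1}\frac{K-i}{K-i+J}$ is non-decreasing in $K$. Therefore
$$
\Pi_p(b_1,\dots,b_n)\,\Theta_p(b_{n+1},\dots,b_M)\le E\frac{\mathbf 1(K\ge p)}{\binom{p+J}p}\le E\frac{\binom Kp}{\binom{K+J}p}.
$$
The last ratio is the proportion of marked $p$-element sets that lie among the first $n$ indices. A uniformly random permutation sends any given $p$-element set there with probability $\binom np/\binom Mp$. This proves (a).

(b) For $0\le t\le\frac12$ the function $z\mapsto\log(1-tz)$ is 1-Lipschitz on $[0,1]$.

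(c) Put $M'=M-n+p\le M$. The left-hand side is at least
$$
\binom{M'}pp\int_0^{1/2}t^{p-1}(1-t\rho)^{M'-p}\,dt=\rho^{-p}\binom{M'}pp\int_0^{\rho/2}s^{p-1}(1-s)^{M'-p}\,ds .
$$
The coefficient of $\rho^{-p}$ is the probability of at least $p$ successes in $M'$ independent trials with success probability $\rho/2$. By (2.1) it is at least $\frac12$. $\square$

*Proof of Theorem 1A.* Extend the sample to an i.i.d. sample of size $M=n-p+\lceil2p/\rho\rceil$. Then $M\varepsilon\le r$. Let $\mathcal E$ be the event to be estimated. On $\mathcal E$ let $f$ be the first function, in a fixed enumeration of $\mathcal F$, which realizes it. This choice depends only on $\xi_1,\dots,\xi_n$. Put
$$
W=\gamma e^{-r}\frac{\binom Mp}{\binom np}\,\Theta_p(f(\xi_{n+1}),\dots,f(\xi_M))\quad\text{on }\mathcal E,
$$
and $W=0$ elsewhere.

By parts (a) and (b) of Lemma 2.2 and the definition of $\Pi_{p,r}$, Lemma 2.1 applies with $\Psi_{p,n,M}$, the full permutation group and the weights $1/M$. So $EW\le D\varepsilon^{-L}$. Conditioning on $\xi_1,\dots,\xi_n$ and using part (c), we also get
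$$
EW\ge\tfrac12\gamma e^{-r}\binom np^{-1}\rho^{-p}P(\mathcal E).
$$
The two inequalities give the theorem. $\square$

## 3. The proof of Theorem 1.

A direct application of Theorem 1A at level $m+\delta$ would require $r<\delta$ and would cost an extra factor $\delta^{-L}$. The next lemma shows that a fixed $r$ is enough, except for vectors of a special form.

**Lemma 3.1.** *Let $a\in[0,1]^n$ and $\sum a_i\ge p-1+\delta$, where $p\ge1$ is an integer and $0<\delta\le1$. Then either $\Pi_{p,1/100}(a)\ge\frac1{100}$, or there is a set $I$ of $p-1$ indices such that*
$$
\sum_{i\in I}(1-a_i)+\sum_{i\notin I}a_i<\frac14\qquad\text{and}\qquad\sum_{i\notin I}a_i\ge\delta. \tag{3.1}
$$
*In particular, the first alternative holds if $\delta=1$.*

*Proof of Lemma 3.1.* Put $r=\frac1{100}$ and $V(a)=\sum\min(a_i,1-a_i)$. Let $b\in[0,1]^n$ satisfy $\sum|a_i-b_i|\le r$. Let $K$ be the number of successes in independent trials with probabilities $b_i$, and put $Y=K-EK$ and $\sigma^2=EY^2$.

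Suppose first that $V(a)\ge\frac14$. Then $\sigma^2\ge V(b)/2\ge0.12$, so $\sigma\ge\frac13$. We have $EY^4\le\sigma^2+3\sigma^4$, and Hölder's inequality gives $E|Y|\ge\sigma^3(EY^4)^{-1/2}$. Hence
$$
\frac{\sigma^2}{2\sqrt{1+3\sigma^2}}\le\frac12E|Y|=EY_+\le r+\sigma\sqrt{P(Y>r)} .
$$
It follows that
$$
\sqrt{P(Y>r)}\ge\frac\sigma{2\sqrt{1+3\sigma^2}}-\frac r\sigma\ge\frac1{10}.
$$
Since $EK>p-1-r$, the event $Y>r$ implies $K\ge p$. So $\Pi_p(b)\ge\frac1{100}$.

Suppose now that $V(a)<\frac14$, and let $I=\{i\colon a_i>\frac12\}$. Then $p-1<\sum a_i<|I|+\frac14$, so $|I|\ge p-1$. If $|I|\ge p$, then $\Pi_p(b)\ge\prod_{i\in I}b_i\ge\frac34-r$. If $|I|=p-1$, then (3.1) holds. $\square$

The exceptional vectors will be treated with two auxiliary samples of different sizes, one for the values near 1 and one for the values near 0. The second sample is smaller by a factor of about $\delta$. Its points therefore get larger weights, and a net at scale $\rho/k$ already approximates their values to within $\delta$.

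**Lemma 3.2.** *Let $\mathcal F$ be as in Theorem 1A. Let $m\ge1$, $k=m+1\le n$ and $(n-m)\rho/k\le\delta\le1$. The probability that (3.1) holds with $a_i=f(\xi_i)$, for some $f\in\mathcal F$ and some set $I$ of $m$ indices, is at most*
$$
170\,D\left(\frac{64k}\rho\right)^L\frac1\delta\binom nk\rho^k .
$$

*Proof of Lemma 3.2.* Let $\mathcal E$ be the event in question with the fixed set $I=\{1,\dots,m\}$. On $\mathcal E$ let $f$ be the first function realizing it.

Adding new independent variables with distribution $\mu$, extend $\xi_1,\dots,\xi_m$ to a block of length $M_1=\lceil4m/\rho\rceil$. In the same way extend $\xi_{m+1},\dots,\xi_n$ to a block of length $M_2=\lceil k\delta/\rho\rceil$. We have
$$
M_1\le4k/\rho,\qquad n-m\le M_2\le2k\delta/\rho .
$$
Let $\Gamma$ be the group of permutations preserving both blocks. Give each index of the $l$-th block the weight $1/(2M_l)$, and put $\varepsilon=\rho/(64k)$. If the weighted distance of $f$ and $g$ is less than $\varepsilon$, then the sum of $|f-g|$ is at most $\frac18$ over the first block and at most $\frac\delta2$ over the second.

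Write $x=\varphi(x)+\psi(x)$ on $[0,1]$, where $\varphi(x)=(2x-1)_+$ and $\psi(x)=\min(x,1-x)$. Their Lipschitz constants are 2 and 1. For a vector with blocks $b'$ and $b''$ define
$$
\Psi(b',b'')=\Psi_{m,m,M_1}\big(\varphi(b'_1),\dots,\varphi(b'_{M_1})\big)\cdot\frac{M_2}{n-m}\cdot\frac{\sum_{i\le n-m}\psi(b''_i)}{\sum_{i\le M_2}\psi(b''_i)} .
$$
Its average over $\Gamma$ is at most 1. This follows from Lemma 2.2(a) for the first block and from symmetry for the second.

Let $\Theta$ be the value of $\Theta_m$ at the values of $\varphi(f)$ on the new points of the first block. Let $U$ be the sum of $\psi(f)$ over the new points of the second block. On $\mathcal E$, every $g$ as above satisfies
$$
\prod_{i\le m}\varphi(g(\xi_i))\ge1-2\sum_{i\le m}(1-g(\xi_i))\ge\frac14 .
$$
By (3.1), $R=\sum_{m<i\le n}\psi(f(\xi_i))=\sum_{m<i\le n}f(\xi_i)\ge\delta$. So the last fraction in $\Psi$, evaluated at the values of $g$, is at least
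$$
\frac{R-\delta/2}{R+U+\delta/2}\ge\frac\delta{3\delta+2U}.
$$
Using also Lemma 2.2(b), we see that Lemma 2.1 applies to
$$
W=\frac{e^{-1/4}}4\binom{M_1}m\Theta\cdot\frac{M_2}{n-m}\cdot\frac\delta{3\delta+2U}\quad\text{on }\mathcal E,
$$
with $W=0$ elsewhere.

Condition on the original sample. Then $\Theta$ and $U$ are independent. Define $y\in[0,1]$ by $\int\psi(f)\,d\mu=y\rho$. We have $EU\le2k\delta y$, and Jensen's inequality gives
$$
E\frac\delta{3\delta+2U}\ge\frac1{3+4ky}\ge\frac1{16(1+my/2)} .
$$
Moreover $\int\varphi(f)\,d\mu\le\rho(1-y)\le\rho'$, where $\rho'=\rho(1-y/2)$, and $M_1\ge2m/\rho'$. Lemma 2.2(c), applied with $\rho'$, yields
$$
\binom{M_1}mE\Theta\ge\tfrac12\rho^{-m}(1-y/2)^{-m}\ge\tfrac12\rho^{-m}(1+my/2).
$$
The factors containing $y$ cancel. Since $128e^{1/4}<170$, we obtain
$$
D\varepsilon^{-L}\ge EW\ge\frac{k\delta}{170(n-m)\rho^k}\,P(\mathcal E).
$$
It remains to sum over the $\binom nm$ choices of $I$ and to use $\binom nm\frac{n-m}k=\binom nk$. $\square$

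*Proof of Theorem 1.* The class $\{|f|\colon f\in\mathcal F\}$ also satisfies (A), so we may suppose that $0\le f\le1$. The condition on $u$ means that $k>L$, and in particular $m\ge1$. Denote the left-hand side of (1.2) by $P_u$.

If $n>k/\rho$, then $Q\ge1$ and (1.2) is trivial. Let $n\le k/\rho$. For $1\le p\le k$ and $0<r\le k$, Theorem 1A with $\varepsilon=r\rho/(3k)$ gives
$$
P\big(\Pi_{p,r}(f(\xi_1),\dots,f(\xi_n))\ge\gamma\text{ for some }f\big)\le\frac{2e^r}\gamma D\left(\frac{3k}{r\rho}\right)^L\binom np\rho^p. \tag{3.2}
$$

First take $r=\gamma=\frac1{100}$. The inequality $S_n(f)\ge u$ implies $S_n(f)\ge m$. For the moment let $P'_u$ be the probability that $S_n(f)\ge u$ for some $f$. Lemma 3.1, with $p=m$ and with 1 in place of $\delta$, shows that
$$
P'_u\le203D(300k/\rho)^L\binom nm\rho^m .
$$
If the second term in $Q$ is the smaller one, then $\delta\ge(n-m)\rho/k$. In this case apply Lemma 3.1 with $p=k$, and bound its two alternatives by (3.2) and Lemma 3.2. In both cases we get
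$$
P'_u\le240\,D(300k/\rho)^LQ .
$$
The supremum need not be attained, but $P_u\le P'_v$ for all $m<v<u$, and $Q$ is continuous in the level on $(m,m+1]$. So the same bound holds for $P_u$. This proves (1.2) when $\Lambda=L$.

Now let $\Lambda=\log(ek/\rho)<L$. Put $r=\lfloor L/\Lambda\rfloor$ and $p=m-r$. Then $1\le r\le m$ and $r\ge L/(2\Lambda)$. If the supremum is at least $u$, then $S_n(f)>m$ for some $f$, and by (2.1) this function satisfies $\Pi_{p,r}(f(\xi_1),\dots,f(\xi_n))\ge\frac12$. Thus
$$
P_u\le4e^rD\left(\frac{3k}{r\rho}\right)^L\binom np\rho^p .
$$
This follows from (3.2) if $p\ge1$, and it is trivial if $p=0$.

For $1\le i\le k$ we have $\binom n{i-1}\rho^{i-1}\le\frac k\rho\binom ni\rho^i$. Hence
$$
e^r\binom np\rho^p\le(ek/\rho)^{r+1}Q\le e^{2L}Q .
$$
We conclude that $P_u\le4D\big(6e^2k\Lambda/(L\rho)\big)^LQ$, which implies (1.2). $\square$

## 4. The proof of Theorem 2.

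In this section $d=\lceil L\rceil$. The letters $C$ and $c$ denote positive constants which may change from line to line. They are universal if $L=1$ or $L\ge2$, and they depend only on $L$ otherwise.

Call a family $\mathcal H$ of subsets of a finite set *$A$-coverable* if the following holds. For every probability measure $\nu$ and every $0<\varepsilon\le1$ there is a collection of at most $A\varepsilon^{-L}$ sets such that each $H\in\mathcal H$ satisfies $\nu(H\triangle K)\le\varepsilon$ with some $K$ in the collection. The sets $K$ need not belong to $\mathcal H$.

The indicators of such a family form an $L_1$-dense class with parameter $3^LA$ and exponent $L$. To see this, apply the definition with $\varepsilon/3$, and replace each $K$ by a member of $\mathcal H$ within distance $\varepsilon/3$ of it, if there is one.

We start from the family of all sets of bounded size, which is the example discussed in [8]. Part (b) of the next lemma is the source of the factor $\Lambda^L$.

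**Lemma 4.1.** *(a) The subsets with at most $L$ points of any finite set form an $e^L$-coverable family.*

*(b) Let $1\le b\le L$, $N_0=\lceil Le^b\rceil$ and $j=\lceil L+L(\log b)/b\rceil$. Then*
$$
d\le j\le2d,\qquad j<eL\le N_0,\qquad(N_0/L)^{j-L}\ge b^L, \tag{4.1}
$$
*and the $j$-element subsets of a set of $N_0$ points form a $C^L$-coverable family.*

*Proof of Lemma 4.1.* (a) Discard from each set its points of mass at most $\varepsilon/L$. Fewer than $L/\varepsilon$ points are heavier. So at most $\sum_{i\le L}(L/\varepsilon)^i/i!\le e^L\varepsilon^{-L}$ different sets remain.

(b) The relations (4.1) follow from $0\le(\log b)/b\le1/e$. The definition of $j$ also gives $e^{b(j-L)}\le b^Le^b\le(eb)^L$.

Remove the points of a $j$-element set in increasing order of mass, as long as the total mass removed stays at most $\varepsilon$. Suppose that $r<j$ points are removed. Then each remaining point has mass greater than $\varepsilon/(r+1)$. Write the number of all points with such a mass as $xL$. Then
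$$
x\le2e^b,\qquad\varepsilon x\le(r+1)/L .
$$
The number of possible remaining sets is at most $(xL)^{j-r}/(j-r)!\le e^Lx^{j-r}$. It is enough to show that $\varepsilon^Lx^{j-r}\le C^L$, because we can then sum over $r$ and add the empty set.

This is clear if $x\le1$. If $x>1$, we use
$$
\varepsilon^Lx^{j-r}\le\left(\frac{r+1}L\right)^Lx^{j-L-r}.
$$
For $r\ge j-L$ the right-hand side is at most $(j/L)^L\le e^L$. For $r<j-L$ it is at most
$$
2^j(eb)^L\left(\frac{r+1}L\right)^Le^{-br}\le2^je^L,
$$
since $(r+1)^Le^{-br}\le e^b(L/(eb))^L\le(L/b)^L$. $\square$

Next we want to place many copies of a family on a larger space without increasing its exponent. The copies will lie on graphs of polynomials, that is, on the words of a Reed–Solomon code [11].

Let $q$ be a prime, let $Z\subset\mathbb F_q$ have at least $d$ elements, and put $\Omega=Z\times\mathbb F_q$. For each of the $q^d$ polynomials $a$ of degree less than $d$ over $\mathbb F_q$ let $E_a=\{(x,a(x))\colon x\in Z\}$. Any $v$ distinct points of $\Omega$ lie on at most $q^{(d-v)_+}$ of these graphs.

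For a finite measure $w$ on $\Omega$ let $\tau_a(w)$ be the mass of $E_a$ after its $d-1$ heaviest points are removed. Then
$$
\sum_a\tau_a(w)^d\le w(\Omega)^d. \tag{4.2}
$$
Indeed, choosing points one at a time shows that $\tau_a(w)^d$ is at most the sum of $w(\omega_1)\cdots w(\omega_d)$ over all sequences of $d$ distinct points of $E_a$. Each such sequence belongs to only one graph.

We need a subfamily of the polynomials for which (4.2) holds with exponent $L$ in place of $d$.

**Lemma 4.2.** *There is a set $G$ of at least $q^L/2$ polynomials of degree less than $d$ such that $\sum_{a\in G}\tau_a(\nu)^L\le C^L$ for every probability measure $\nu$ on $\Omega$.*

*Proof of Lemma 4.2.* If $L=d$, take all polynomials and apply (4.2). Let $\beta=d-L>0$, so that $d\ge2$. Put each polynomial into $G$ independently with probability $\kappa=q^{-\beta}$. By (2.1) we have $|G|\ge\lfloor q^L\rfloor\ge q^L/2$ with probability at least $\frac12$.

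For a measure $y$ on $\Omega$ with integer masses let $T(y)=\{a\colon\tau_a(y)\ge2d\}$. Put $h(v)=6d\beta^{-1}v\log v$, with $h(0)=0$. We show that with probability at least $\frac78$
$$
|G\cap T(y)|\le e^2\kappa|T(y)|+h(y(\Omega))\qquad\text{for all such }y. \tag{4.3}
$$

Fix $y$ and let $v=y(\Omega)$. We may suppose that $v\ge2d\ge4$, since otherwise $T(y)$ is empty. By (4.2), $|T(y)|\le v^d$. Let $z$ be the right-hand side of (4.3). Chernoff's bound shows that (4.3) fails for this $y$ with probability at most $(e\kappa|T(y)|/z)^z$. There are two cases.

- If $v^d\le q^{\beta/2}$, the base of this power is at most $q^{-\beta/2}$, and $z\ge6v/\beta$.
- If $v^d>q^{\beta/2}$, the base is at most $1/e$, and $z\ge h(v)\ge3v\log q$.

In both cases the probability is at most $q^{-3v}$. There are at most $q^{2v}$ measures $y$ of total mass $v$, and $\sum_{v\ge4}q^{-v}\le\frac18$. Hence we can fix a set $G$ with $|G|\ge q^L/2$ which satisfies (4.3).

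Let $\nu$ be a probability measure, write $\tau_a=\tau_a(\nu)$, and let $0<t\le1$. Round each of the numbers $3d\nu(\omega)/t$ to one of the two neighbouring integers, independently and preserving the expectation. Call the resulting random measure $y$.

Let $E'_a$ be $E_a$ without its $d-1$ heaviest points with respect to $\nu$. If $\nu(\omega')\le\nu(\omega)$, then $y(\omega')\le y(\omega)+1$. Therefore
$$
y(E'_a)-(d-1)\le\tau_a(y)\le y(E'_a).
$$
The variable $y(E'_a)$ is a sum of independent Bernoulli variables, some of them possibly constant, and its mean is $3d\tau_a/t$. By (2.1), $P(a\in T(y))\ge\frac12$ if $\tau_a\ge t$. On the other hand, for every $a$,
$$
P(a\in T(y))\le\frac{(3d\tau_a/t)^{2d}}{(2d)!}\le\left(\frac{5\tau_a}t\right)^{2d}.
$$

The total mass $V=y(\Omega)$ satisfies $EV=3d/t$ and $EV^2\le(EV)^2+EV$. Jensen's inequality, applied to the size-biased distribution of $V$, gives
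$$
E(V\log V)\le EV\,\log\frac{EV^2}{EV}\le\frac{3d}t\log\frac{4d}t .
$$
Put $t_1=e^{-1/\beta}$. For $t\le t_1$ we have $1/\beta\le\log(4d/t)$. For these $t$, taking expectations in (4.3) yields
$$
\#\{a\in G\colon\tau_a\ge t\}\le2e^2\kappa\sum_a\min\left\{1,\left(\frac{5\tau_a}t\right)^{2d}\right\}+\frac{36d^2}t\log^2\frac{4d}t .
$$

Multiply this by $Lt^{L-1}$, integrate over $(0,t_1]$, and use $\int_0^\infty Lt^{L-1}\min\{1,(s/t)^{2d}\}\,dt\le2s^L$. We get
$$
\sum_{a\in G}\tau_a^L\le\sum_{a\colon\tau_a>t_1}\tau_a^L+4e^25^L\kappa\sum_a\tau_a^L+36d^2L\int_0^1t^{L-2}\log^2\frac{4d}t\,dt .
$$
By (4.2), the first sum on the right is at most $t_1^{-\beta}=e$. By (4.2) and Hölder's inequality, $\sum_a\tau_a^L\le(q^d)^{1-L/d}=1/\kappa$. The last term is at most $C^L$ with a universal $C$ if $L\ge2$, and it is finite and depends only on $L$ if $1<L<2$. $\square$

*Remark.* Random selection was used by Blei and Körner [1] to construct sets of fractional combinatorial dimension. Counting heavy sets by means of a random sample of points follows the method of Clarkson and Shor [3]. The last integral in the proof is the only reason why the constant in Theorem 2 is not claimed to be uniform for $1<L<2$.

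**Lemma 4.3.** *Let $\mathcal H$ be an $A$-coverable family of subsets of $Z$, where $A\ge1$, and let $G$ be as in Lemma 4.2. For $H\subset Z$ put $H^a=\{(x,a(x))\colon x\in H\}$. Then the family $\mathcal H^G=\{H^a\colon H\in\mathcal H,\ a\in G\}$ is $C^LA$-coverable.*

*Proof of Lemma 4.3.* Fix $\nu$ and $\varepsilon$. Let $T_a$ consist of the $d-1$ heaviest points of $E_a$, and write $\tau_a=\tau_a(\nu)$.

If $\tau_a\le\varepsilon/2$, then $H^a$ is within distance $\varepsilon/2$ of $H^a\cap T_a$, a set with at most $d-1\le L$ points. By Lemma 4.1(a), $(2e)^L\varepsilon^{-L}$ sets suffice to approximate all these $H^a$ to within $\varepsilon$.

If $\tau_a>\varepsilon/2$, restrict $\nu$ to $E_a\setminus T_a$, normalize it, and project it to $Z$. Apply the coverability of $\mathcal H$ to this measure with accuracy $\varepsilon/(2\tau_a)$. This gives at most $A(2\tau_a/\varepsilon)^L$ sets $K\subset Z$. The sets $(K^a\setminus T_a)\cup T$ with $T\subset T_a$ approximate all $H^a$ to within $\varepsilon/2$.

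Altogether we have used at most $\big((2e)^L+4^LA\sum_{a\in G}\tau_a^L\big)\varepsilon^{-L}$ sets, and Lemma 4.2 completes the proof. $\square$

The main construction applies Lemma 4.3 twice and adds a fixed set between the two steps.

**Lemma 4.4.** *Let $n\ge3$, let $p$ be an integer with $2d\le p\le n$, and let $\rho\le n^{-8}$. Put $b=\min\{L,\frac18\log\frac1\rho\}$. There is a $C^L$-coverable family of subsets of a finite set, each of uniform measure at most $\rho$, with the following property. For $n$ independent uniformly distributed points, the probability that some member of the family contains at least $p$ of them is at least*
$$
\left(\frac{cpb}{L\rho}\right)^L\binom np\rho^p .
$$

*Proof of Lemma 4.4.* We have $1\le b\le L$. Take $N_0$ and $j$ from Lemma 4.1, and put $R=\sqrt{2p/\rho}$. The inequalities $N_0\le pe^b$, $e^{4b}\le\rho^{-1/2}$ and $2p^3\le n^4\le\rho^{-1/2}$ imply that $R\ge2N_0^2$. Since $1/\rho\ge512p$, we also have $R\ge32p$. By Bertrand's postulate there are primes
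$$
q_1\in\left[\frac R{2N_0},\frac R{N_0}\right],\qquad q_2\in[2R,4R].
$$
Then $q_1\ge N_0$, $q_2\ge2N_0q_1$ and $q_2\ge n^4$. The number $N=2N_0q_1q_2$ lies between $4p/\rho$ and $16p/\rho$. Put $s=\lfloor\rho N\rfloor-j$, so that $3p\le s\le16p\le N_0q_1$.

The family is built in three steps.

1. Let $\mathcal H_0$ consist of the $j$-element subsets of a set $Z_0\subset\mathbb F_{q_1}$ with $N_0$ points. Form $\mathcal H_0^{G_1}$ on $Z_1=Z_0\times\mathbb F_{q_1}$, with $G_1$ given by Lemma 4.2.
2. Enlarge $Z_1$ to a set $Z_2$ of $2N_0q_1$ points. Fix a set $B\subset Z_2\setminus Z_1$ of $s$ points, and put $\mathcal H_1=\{H\cup B\colon H\in\mathcal H_0^{G_1}\}$. This does not increase the constant of coverability.
3. Identify $Z_2$ with a subset of $\mathbb F_{q_2}$. Form $\mathcal H_2=\mathcal H_1^{G_2}$ on $\Omega=Z_2\times\mathbb F_{q_2}$, with $G_2$ given by Lemma 4.2.

By Lemmas 4.1 and 4.3 the family $\mathcal H_2$ is $C^L$-coverable. The space $\Omega$ has $N$ points, and each member of $\mathcal H_2$ has $j+s\le\rho N$ points.

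Call a sequence in $\Omega^p$ *good* if all its entries lie in one member of $\mathcal H_2$ and at least $2d$ of them are distinct. Let $\theta$ be the probability that a uniformly random sequence is good.

We can produce good sequences as follows. Choose $a_1\in G_1$, $a_2\in G_2$ and $j$ of the $p$ positions. Fill these positions with distinct points of the graph of $a_1$. Fill the other positions with points of $B$, the first $2d-j$ of them distinct. Finally move the whole sequence to the graph of $a_2$. Since $j\ge d$, the resulting sequence determines all these choices. Hence
$$
\theta\ge\frac14(q_1q_2)^L\binom pj\left(\frac{N_0}e\right)^j2^{-d}\left(\frac sN\right)^{p-j}N^{-j}.
$$
Here $q_1q_2\ge p/(\rho N_0)$, $\binom pj\ge(p/(eL))^j$ and $N^{-1}\ge\rho/(16p)$. Also
$$
\left(\frac sN\right)^{p-j}\ge\rho^{p-j}\left(1-\frac{j+1}{4p}\right)^p\ge e^{-j}\rho^{p-j}.
$$
Together with (4.1), these estimates give
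$$
\theta\ge c^L\left(\frac p{L\rho}\right)^L\left(\frac{N_0}L\right)^{j-L}\rho^p\ge\left(\frac{cpb}{L\rho}\right)^L\rho^p. \tag{4.4}
$$

Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\Omega$. Call a $p$-element set $I\subset\{1,\dots,n\}$ good if $(\xi_i)_{i\in I}$ is good, and let $Y$ be the number of good sets. Then $EY=\binom np\theta$.

To estimate $EY^2$, condition on the points of a good set $I$, and let $I'$ be a $p$-element set with $|I'\setminus I|=t\ge1$. The indices in $I\cap I'$ carry $v\ge2d-t$ distinct points. Hence
$$
(d-v)_+\le\min\{d,(t-d)_+\}\le t/2,
$$
and at most $q_2^{t/2}$ graphs contain these points. If $I'$ is good, then its $t$ other points all lie on one of these graphs. This has conditional probability at most $q_2^{t/2}q_2^{-t}\le n^{-2t}$.

The number of such sets $I'$ is $\binom pt\binom{n-p}t\le(n^2/4)^t$. So $EY^2\le EY\sum_{t\ge0}4^{-t}=\frac43EY$. The Cauchy–Schwarz inequality gives $P(Y>0)\ge\frac34EY$, and the lemma follows from (4.4). $\square$

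*Proof of Theorem 2.* We first deal with the dependence on $D$. Suppose that a finite class satisfies (A) with a parameter $D_0\le D$, and that its supremum reaches $u$ with probability $P_0$. Take the product of $h=\lfloor D/D_0\rfloor$ copies of the underlying probability space. Let the new class be the union of $h$ copies of the old one, the $l$-th copy depending only on the $l$-th coordinate. It satisfies (A) with parameter $D$, and the suprema over the $h$ copies are independent. Hence
$$
P^*\ge1-(1-P_0)^h\ge\frac12\min\left\{1,\frac{DP_0}{2D_0}\right\}. \tag{4.5}
$$
It remains to find suitable classes with $D_0=C^L$.

(a) Here $m\ge2d$ and $n\ge3$. Apply Lemma 4.4 with $p=m$ and with $\rho_1=\rho m/k$ in place of $\rho$. It gives a family $\mathcal H$ on a finite set $\Omega$. Since $ek\le n^2\le\rho^{-1/4}$, the corresponding number $b$ is at least $\Lambda/10$.

Put $\gamma=\min\{1,\rho/(k\delta)\}$. On $\Omega\times[0,1]$, with the product of the uniform distributions, define
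$$
f_H(\omega,z)=\max\{\mathbf 1_H(\omega),\ \delta\,\mathbf 1(z\le\gamma)\},\qquad H\in\mathcal H .
$$
The expectation of $f_H$ is at most $\rho_1+\rho/k=\rho$. We have $|f_H-f_{H'}|\le\mathbf 1_{H\triangle H'}(\omega)$, so this class is $L_1$-dense with parameter $C^L$ and exponent $L$.

Condition on the $\omega$-coordinates of the sample, and suppose that some $m$ of them lie in one set $H\in\mathcal H$. If one of the other $n-m$ points has $z\le\gamma$, then $S_n(f_H)\ge u$. This has conditional probability
$$
1-(1-\gamma)^{n-m}\ge\frac12\min\left\{1,\frac{(n-m)\rho}{k\delta}\right\}.
$$
Since $m/\rho_1=k/\rho$ and $\rho_1^m\ge\rho^m/e$, we obtain
$$
P_0\ge\left(\frac{ck\Lambda}{L\rho}\right)^L\binom nm\rho^m\min\left\{1,\frac{(n-m)\rho}{k\delta}\right\}=\left(\frac{ck\Lambda}{L\rho}\right)^LQ .
$$
Now (4.5) gives (1.3).

(b) Here $k\ge d$. Choose a prime $q\in[1/\rho,2/\rho]$, so that $q\ge d$, and a set $Z\subset\mathbb F_q$ of $d$ points. By Lemma 4.3, applied to $\mathcal H=\{Z\}$, the graphs $E_a$ with $a\in G$ form a $C^L$-coverable family. Each has uniform measure $1/q\le\rho$.

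Consider the event that $\xi_1,\dots,\xi_k$ lie in $E_a$ and $\xi_1,\dots,\xi_d$ are distinct. Its probability is $d!\,d^{-d}q^{-k}\ge e^{-d}q^{-k}$, and these events are disjoint for different $a$. Hence $P_0\ge\frac12e^{-d}q^{L-k}\ge c^k\rho^{k-L}$, and (4.5) applies again.

(c) Take the uniform distribution on a finite set of at least $L/\rho$ points, and the indicators of all its subsets with at most $L$ points. By Lemma 4.1(a) this class satisfies (A) with parameter $(3e)^L$. Since $k\le L$, one of its sets always contains $\xi_1,\dots,\xi_k$. $\square$
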